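# Learning Rule-Closed Families of Regular Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A language obeys the rule $u\to v$ if it is closed under replacing an instance of the pattern $u$ by the corresponding instance of $v$. The $k$-testable and the $k$-piecewise testable languages obey rules of this kind. We characterize the finite sets of rules for which the family of all regular languages obeying them is identifiable from positive data over every alphabet. Three conditions are together necessary and sufficient: some rule can lengthen a word, some rule produces a Zimin word from a different word, and every finitely generated group that satisfies all the rules obeyed by the family is finite. For star-free families the third condition is automatic, and identifiability is decidable. In general that condition contains the Burnside problem. The main step extends Sapir's local finiteness theorem from identities to rules that apply in one direction only.

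## 1 Introduction

Gold [10] showed that positive examples do not suffice to identify the regular languages in the limit. Since then, grammatical inference has asked which subfamilies can be identified. Angluin's criterion [3] requires a finite tell-tale subset for every language of the family, but gives no means of deciding whether these subsets exist. They have been found for particular families, such as the $k$-reversible languages [4] and the $k$-testable languages in the strict sense [9].

García and Ruiz [7] gave algorithms for the $k$-piecewise testable and the $k$-testable languages. The first generalizes the sample by a closure property due to Simon [19]. The second reduces segments to symbols by a cascade product, a method later extended to locally finite varieties [8].

Over a fixed alphabet, the families of [7] are finite. This is unavoidable for a family closed under Boolean operations. In an infinite one, two different languages agree on any given finite set, and the complement of their symmetric difference shows that this set is not a tell-tale of the set of all words. To go further one can give up complementation. This leads to Pin's positive varieties [16], where identities become one-way rules.

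We determine which finite sets $R$ of rules between words define an identifiable family. Let $\mathrm{Reg}(R)$ be the family of all regular languages that obey $R$. We prove (Theorem 20) that it is identifiable over every alphabet if and only if:

- **(P)** some rule of $R$ can lengthen a word;
- **(Z)** some rule of $R$ produces one of the Zimin words $a,\ aba,\ abacaba,\dots$ from a different word;
- **(G)** every finitely generated group that satisfies, as laws, all the rules obeyed by $\mathrm{Reg}(R)$ is finite.

Conditions (P) and (Z) are decidable, and (G) always holds for star-free families. Identifiability is therefore decidable for them (Corollary 21). We do not decide (G) in general. It cannot be dropped: the rules $x^{p+1}\to x$ and $x^p\to x^{2p}$ define an identifiable family exactly when all finitely generated groups of exponent $p$ are finite (Proposition 22).

The identifiable families include those of [7]. They also include families of infinite elasticity, to which neither Wright's criterion [20] nor arguments by well quasi-orders [6] apply. The cascade method of [7] extends to all of them (Corollary 9), whereas Kanazawa's transfer theorem [13] assumes finite elasticity.

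The closest earlier result is due to Sapir [17]. A periodic variety of semigroups, given by finitely many identities and having only locally finite groups, is locally finite if and only if it satisfies a nontrivial identity with a Zimin word on one side. This connects every word to a short word by steps in both directions, while a learner may use only one direction. The difference matters. Finitely generated semigroups satisfying $x=xx$ are finite [11], yet the rule $x\to xx$ defines a family that is not identifiable. Particular one-way rules have been studied, for example in [2], [14], but we know of no general result for them.

Theorem 10 is the required one-way theorem. Its new ingredients are Lemmas 12 and 14. Lemmas 16, 18 and 19, including the morphism of Lemma 18, adapt ideas of [17], and the induction on the alphabet goes back to Green and Rees [11]. All these lemmas are proved in full.

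## 2 Definitions and notation

### 2.1 General definitions concerning formal languages

Alphabets are finite nonempty subsets of a fixed countably infinite set of symbols. The empty word is $\varepsilon$. For a word $w$, we write $\alpha(w)$ for its set of symbols, $|w|_a$ for its number of occurrences of $a$, and $w_K$ for the result of erasing its symbols outside $K$. If $w=\lambda x\rho$, then $x$ is a *segment* of $w$. For a word $q$ and symbols $a_i$, put
$$[a_1\cdots a_r]_q=q\,a_1\,q\cdots a_r\,q,\qquad [\varepsilon]_q=q.$$

A *language* over $\Sigma$ is a subset of $\Sigma^+$, since a learner can record $\varepsilon$ separately. The *quotients* of $L$ are the languages $\{w\in\Sigma^+:\lambda w\rho\in L\}$. A *substitution* is a morphism $\varphi$ that maps symbols to nonempty words, and $\varphi(u)$ is an *instance* of $u$.

A family is *identifiable over* $\Sigma$ if some algorithm, given any enumeration of any nonempty language of the family over $\Sigma$, outputs a sequence of deterministic finite automata (DFAs) that converges to a DFA for that language. A *tell-tale of* $\Sigma^+$ is a finite subset of $\Sigma^+$ contained in no other language of the family over $\Sigma$. If an identifiable family contains $\Sigma^+$, then $\Sigma^+$ has a tell-tale [3].

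### 2.2 Definitions concerning rules

**Definition 1** A *rule* is a pair of nonempty words, written $u\to v$. A language $L$ over $\Sigma$ *obeys* it if
$$\lambda\varphi(u)\rho\in L\ \Longrightarrow\ \lambda\varphi(v)\rho\in L$$
for all $\lambda,\rho\in\Sigma^*$ and all substitutions $\varphi$ into $\Sigma^+$. The family of regular languages that obey every rule of a set $R$ is $\mathrm{Reg}(R)$.

This family contains every $\Sigma^+$. It is closed under finite unions, finite intersections, quotients and inverse substitutions.

**Definition 2** An *invariant quasi-order* is a reflexive and transitive relation $\preceq$ on nonempty words such that $u\preceq v$ implies $\lambda\varphi(u)\rho\preceq\lambda\varphi(v)\rho$ for all words $\lambda,\rho$ and substitutions $\varphi$. We add $\varepsilon\preceq\varepsilon$ by convention. An *erasing-invariant* quasi-order is defined in the same way on all words, with $\varphi$ any morphism.

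If $u\preceq v$, we say that $v$ *reduces to* $u$. We write $u\simeq v$ if each reduces to the other. A set $X\subseteq\Sigma^*$ is *bounded* if, for some $N$, every word of $X$ reduces to a word of length at most $N$.

Properties:

1. If $v\in\Sigma^*$ reduces to $u$, then it reduces to a word of $\Sigma^*$ of length $|u|$, by renaming the symbols outside $\Sigma$. Thus reductions may be taken inside $\Sigma^*$.
2. Finite unions and products of bounded sets are bounded. So is any set whose words reduce into a bounded set.
3. If every sufficiently long word of $\Sigma^*$ reduces to a shorter word, then $\Sigma^*$ is bounded.

**Definition 3** We write $u\preceq_R v$ if every language of $\mathrm{Reg}(R)$ obeys $u\to v$.

Let $u,v\in\Sigma^+$. By closure under quotients and inverse substitutions, $u\preceq_R v$ holds exactly when every language of $\mathrm{Reg}(R)$ over $\Sigma$ that contains $u$ also contains $v$. It follows that $\preceq_R$ is an invariant quasi-order.

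**Lemma 4** *Let the edges of a finite directed graph be labelled by words. Suppose that $X^*$ is bounded whenever $X$ is a bounded set of labels of closed paths at one vertex. Then the set of labels of all paths is bounded.*

*Proof.* Number the vertices from 1. Let $X^k_{ij}$ consist of the labels of the paths from $i$ to $j$ whose inner vertices are at most $k$. The sets $X^0_{ij}$ are finite, and
$$X^k_{ij}=X^{k-1}_{ij}\cup X^{k-1}_{ik}(X^{k-1}_{kk})^*X^{k-1}_{kj}.$$
The result follows by induction on $k$. ■

### 2.3 Definitions concerning Zimin words

The *Zimin words* are $Z_0=\varepsilon$ and $Z_n=Z_{n-1}z_nZ_{n-1}$, where the $z_i$ are distinct symbols. A word is *embeddable* if one of its instances is a segment of a Zimin word.

Properties [5], [21]:

1. For each $\Sigma$ and $n$, every sufficiently long word over $\Sigma$ has a segment that is an instance of $Z_n$.
2. An embeddable word with $n$ distinct symbols has an instance that is a segment of $Z_n$.

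**Definition 5** A *witness in* $Z_N$ for a pair of words $(u,v)$ is a substitution $\psi$ such that $\psi(v)$ is a segment of $Z_N$ and $\psi(u)\ne\psi(v)$. The pair, or the rule $u\to v$, is *silent* if it has no witness in any $Z_N$.

If $v$ is embeddable and $(u,v)$ is silent, then $\alpha(u)\subseteq\alpha(v)$, since any other symbol could be given a long image. In particular, $(u,\varepsilon)$ is silent only if $u=\varepsilon$.

**Lemma 6** *Consider a finite list of words, each with one marked occurrence of a nonempty segment. For every $n\ge1$ there is an $\ell$ such that every product of at least $\ell$ entries has a segment $\psi(Z_n)$, with $\psi$ a substitution, in which all occurrences of $z_1$ correspond to marked occurrences in copies of one entry.*

*Proof.* Regard the entries as symbols, and find an instance $\varphi(Z_n)$ in the product. The word spelled by $\varphi(z_1)$ is $\lambda x\rho$, where $x$ is the marked occurrence in its first entry. Put $\psi(z_1)=x$, and $\psi(z_j)=\rho\varphi(z_j)\lambda$ for $j>1$. ■

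## 3 $R$-CI learning algorithm

Let $R$ be finite. Whether the language of a DFA obeys $R$ is decidable, since only the state transformations induced by $\lambda$, $\rho$ and the values of $\varphi$ matter. We can therefore list the DFAs $M_1,M_2,\dots$ over $\Sigma$ whose languages belong to $\mathrm{Reg}(R)$. The learner is a form of identification by enumeration [10].

> **Algorithm** $R$-Closed Inference ($R$-CI)
>
> **Input:** the first $t$ examples, forming a set $S\subseteq\Sigma^+$.
>
> **Output:** a DFA that accepts every word of $S$ and whose language obeys $R$.
>
> **Method:** Let $J=\{i\le t:S\subseteq L(M_i)\}$. Output $M_i$ for the least $i\in J$ such that $L(M_i)\subseteq L(M_j)$ for all $j\in J$. If there is no such $i$, output a DFA for $\Sigma^+$.

### 3.1 Convergence of the $R$-CI algorithm

For $T,K\subseteq\Sigma^+$, say that $T$ *forces* $K$ in a family if every language of the family over $\Sigma$ that contains $T$ also contains $K$.

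**Proposition 7** *Consider a family closed under quotients and inverse substitutions, in which $\Sigma^+$ has a tell-tale for every $\Sigma$. Then every regular language is forced by one of its finite subsets.*

*Proof.* Nonempty regular languages are built from symbols by union, product and $^+$. Suppose that finite nonempty sets $T\subseteq K$ and $T'\subseteq K'$ force $K$ and $K'$. Then $T\cup T'$ forces $K\cup K'$. By closure under quotients, $TT'$ forces $KT'$, which forces $KK'$. In the same way $T^j$ forces $K^j$, so $T^+$ forces $K^+$.

Let $\varphi$ map an alphabet $B$ bijectively onto $T$, and let $T_B$ be a tell-tale of $B^+$. If a language $L$ of the family contains $\varphi(T_B)$, then $\varphi^{-1}(L)=B^+$. Hence the finite set $\varphi(T_B)\subseteq K^+$ forces $T^+$, and therefore $K^+$. ■

**Theorem 8** *For a finite set $R$ of rules, the following are equivalent:*

1. *$\mathrm{Reg}(R)$ is identifiable over every alphabet.*
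2. *Every $\Sigma^*$ is bounded for $\preceq_R$.*
3. *$R$-CI identifies $\mathrm{Reg}(R)$ over every alphabet.*

*Proof.* Assume 1, and let $T$ be a tell-tale of $\Sigma^+$. Suppose that some $w\in\Sigma^+$ reduces to no word of $T$. Then each $t\in T$ lies in a language of the family that omits $w$. The union of these languages contains $T$ and omits $w$, a contradiction. So 2 holds.

Assume 2. For each $\Sigma$, the nonempty words up to some length form a tell-tale of $\Sigma^+$. By Proposition 7, the target $L$ is forced by a finite subset. Once this subset has appeared and $t$ has reached the first index of $L$, the algorithm always outputs the first DFA for $L$. So 3 holds, and 3 implies 1. ■

### 3.2 The cascade product

Let $\tau:\Sigma^+\to\Delta^+$ be computed by a sequential machine. An example is the padded machine $\tau_k$ of [7], which lists the segments of length $k$ of its input.

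**Corollary 9** *If $R$ is finite and $\mathrm{Reg}(R)$ is identifiable over every alphabet, then the languages $\tau^{-1}(K)$, with $K\in\mathrm{Reg}(R)$ over $\Delta$, form an identifiable family.*

*Proof.* Let $L$ be one of these languages. Since $\tau(L)$ is regular, it is forced by $\tau(T)$ for some finite $T\subseteq L$. Every language of the new family that contains $T$ therefore contains $L$. The algorithm above converges when each $M_i$ is replaced by its cascade product with the machine. ■

## 4 A boundedness theorem for one-way rules

**Theorem 10** *Let $\preceq$ be an invariant quasi-order such that:*

*(a) $x^m\preceq x^{m'}$ for a symbol $x$ and some $1\le m<m'$;*

*(b) $W\preceq Z_n$ for some $n\ge1$ and some $W\ne Z_n$;*

*(c) every finitely generated group that satisfies the law $u=v$ for all nonempty $u\preceq v$ is finite.*

*Then $\Sigma^*$ is bounded for every alphabet $\Sigma$.*

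We may assume that $\alpha(W)\subseteq\{z_1,\dots,z_n\}$. Indeed, other symbols can be replaced by $z_1z_1$, which is not a segment of $Z_n$.

### 4.1 The erasing case

In this subsection $\preceq$ is erasing-invariant, satisfies (b) and (c), and has $x^p\simeq x^{2p}$ for some $p\ge2$.

Choose the largest $i\le n$ such that $W$ and $Z_n$ still differ after erasing $z_1,\dots,z_{i-1}$. Erase these symbols and renumber the others. This gives an inequality $W\preceq Z_n$ whose sides become equal when $z_1$ is erased. Thus
$$Z_n=z_1y_1z_1\cdots y_{q-1}z_1,\qquad W=z_1^{c_1}y_1z_1^{c_2}\cdots y_{q-1}z_1^{c_q},\tag{1}$$
where $q=2^{n-1}$, the $y_j$ are symbols other than $z_1$, and not every $c_j$ is 1. Put $r=0$ if some $c_j$ is 0, and $r=p+1$ otherwise.

A reduction by (1) changes several distant occurrences of a word at once. We first show that it can do the work of replacing a single occurrence of $x$ by $x^r$.

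**Definition 11** A finite set $U\subseteq\Sigma^*$ is *tame* if there are a finite set $V\supseteq U$ and an integer $N$ such that every word of $V^*$ reduces to a product of at most $N$ words of $V$.

If $U$ is tame, then $U^*$ is bounded. Every singleton is tame, because $x^{2p}\simeq x^p$. If $w$ reduces to $w'$ and $U\cup\{w'\}$ is tame, then $U\cup\{w\}$ is tame: add $w$ to $V$.

**Lemma 12** *Let $\lambda,x,\rho$ be words. If $U\cup\{\lambda x^r\rho\}$ is tame, then so is $U\cup\{\lambda x\rho\}$.*

*Proof.* Assume $x\neq\varepsilon$. Using $x^p\simeq x^{2p}$, identify each exponent $i\ge2p$ with $i-p$. This leaves the exponents $0,\dots,2p-1$. Draw an edge from each $i\ge1$ to each $i+c_j-1$, and let $I$ be the set of exponents reachable from 1.

The exponent $r$ is reachable from every $i\in I$. If some $c_j=0$, we can descend by ones. Otherwise $i$ is represented by $1+\sigma$, where $\sigma$ is a sum of nonnegative increments $c_j-1$. Add $\sigma$ another $p-1$ times, and then add a positive increment $p$ times. The result exceeds $p$ and is congruent to 1 modulo $p$, so it represents $r$.

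Let $d(i)$ be the distance from $i$ to $r$, and define the weight
$$h(i)=1-(q+1)^{-d(i)}.$$
Then $h\ge0$ and $h(r)=0$. For $i\in I\setminus\{r\}$, one of the exponents $i+c_j-1$ is at distance $d(i)-1$ from $r$. Hence
$$\sum_{j=1}^q h(i+c_j-1)\le q-(q+1)^{1-d(i)}=q\,h(i)-(q+1)^{-d(i)}.\tag{2}$$

Let $V,N$ show that $U\cup\{\lambda x^r\rho\}$ is tame, and put $V'=V\cup\{\lambda x^i\rho:i\in I\}$. Write a word of $(V')^*$ as
$$t_0\,(\lambda x^{i_1}\rho)\,t_1\cdots(\lambda x^{i_k}\rho)\,t_k,\qquad t_j\in V^*,\quad i_j\in I\setminus\{r\},$$
and give this factorization the weight $\sum_jh(i_j)$. Reduce each $t_j$ to a product of at most $N$ words of $V$.

The words $\lambda x^{i_j}\rho\,t_j$ now come from a fixed finite list, indexed by the pairs $(i_j,t_j)$. Each $i_j$ is positive, so we can mark the first displayed copy of $x$ in each entry. Let $\ell$ be the bound of Lemma 6 for this list.

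If $k\ge\ell$, Lemma 6 and (1) give a reduction that changes $q$ equal exponents $i$ into $i+c_1-1,\dots,i+c_q-1$, and changes nothing else. Absorb each factor whose new exponent is $r$ into the neighbouring words of $V^*$. We obtain a factorization of the same form. By (2), its weight has decreased by at least a fixed positive amount.

Repeating the procedure, we must reach $k<\ell$. The word is then a product of at most $\ell(N+1)$ words of $V'$. ■

For the next two lemmas, suppose that $r=p+1$. An *expansion* replaces one occurrence of a segment $x$ by $x^{p+1}$. We say that $w$ *expands to* $w'$ if finitely many expansions transform $w$ into $w'$. Let $\approx$ be the congruence on $\Sigma^*$ generated by expansions. Congruent words contain the same symbols.

**Lemma 13**

1. *Any finitely many $\approx$-equivalent words expand to a common word.*
2. *If $\alpha(w)=\Sigma$ and $t\in\Sigma^*$, then $w$ expands to $wt\bar t$ for some word $\bar t$.*

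*Proof.* For 1 we use the standard method of parallel steps. Write $w\Rrightarrow w'$ if $w'$ results from expanding some pairwise disjoint marked segments of $w$. Suppose also that $z$ results from expanding one occurrence $y$ in $w$. We claim that $w'$ expands to some $z'$ with $z\Rrightarrow z'$.

If $y$ lies in a marked segment $x_1yx_2$, mark $x_1y^{p+1}x_2$ in $z$ and keep the other marks. The resulting $z'$ is obtained from $w'$ by $p+1$ expansions.

Otherwise write $y=bfc$, where $ab$ is the marked segment crossing the left end of $y$ and $cd$ is the one crossing its right end. If either does not exist, take its two parts to be empty. Let $f'$ result from expanding the marks inside $f$. In place of $abfcd$, the words $z$ and $w'$ contain, respectively,
$$a(bfc)^{p+1}d\quad\text{and}\quad(ab)^pa\,(bf'c)\,d(cd)^p.$$
Obtain $z'$ by expanding $bf'c$ in $w'$. It also results from $z$ by marking $ab$, $cd$, the marks in every copy of $f$, and the remaining old marks. This proves the claim.

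By iteration, the claim holds whenever $w$ expands to $z$ in any number of steps. Induction along a chain of expansions and inverse expansions now shows that two equivalent words expand to a common word. Induction on the number of words gives 1.

For 2, use induction on $|t|$. Suppose that $w$ expands to $wt\bar t$, and let $a\in\Sigma$. Write $w=w_1aw_2$ and expand the segment $aw_2t$. The result begins with $wta$. ■

Write $w\Rightarrow w'$ if a sequence of expansions and reductions transforms $w$ into $w'$. By Lemma 12 and the remarks before it,
$$w\Rightarrow w'\ \text{ and }\ U\cup\{w'\}\text{ tame}\quad\text{imply}\quad U\cup\{w\}\text{ tame}.\tag{3}$$

**Lemma 14** *Let $e$ be the $p$-th power of a word containing all symbols of $\Sigma$. Then $U^*$ is bounded for every finite subset $U$ of $S=e\Sigma^*e$.*

*Proof.* Since $ee\approx e$, the quotient $G_0=S/{\approx}$ is a monoid whose identity is the class of $ee$. For $s\in S$, Lemma 13(2) gives $e\approx s\bar t$ for some $\bar t$. So $e\bar te$ is a right inverse of $s$. Hence $G_0$ is a group, and it satisfies $g^p=1$.

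Relate the class of $s$ to the class of $s'$ whenever $s,s'\in S$ and $s$ reduces to $s'$. Let $\rhd$ be the transitive closure of this relation. It is reflexive and compatible with multiplication. It is also symmetric, because $1\rhd g$ implies $g\rhd g^2\rhd\dots\rhd g^p=1$. So it is a congruence on $G_0$. The quotient group $G$ satisfies the laws in (c), and therefore its finitely generated subgroups are finite.

We next show that a reduction can be imitated from any representative of a class. Let $s,s'\in S$, let $s$ reduce to $s'$, and let $z\approx s$. By Lemma 13(2), $z$ expands to $zs^{2p}\bar t$ for some $\bar t$. In particular $s\bar t\approx s$. Reducing one copy of $s$, we get
$$z\ \Rightarrow\ zs^{p-1}s's^p\bar t\ \approx\ s^ps's^p\ \approx\ s'.$$

Consequently, if $s\in S$ has value 1 in $G$, then $s\Rightarrow z$ for some $z\approx e$. By Lemma 13(1), finitely many such words $s$ can be transformed into one common word. Singletons are tame, so (3) shows that *every finite set of words of $S$ with value 1 in $G$ is tame*.

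Finally, take the Cayley graph of the finite subgroup of $G$ generated by $U$, with edges labelled by the words of $U$. Let $X$ be a bounded set of labels of closed paths at one vertex. Each nonempty $w\in X$ lies in $S$, has value 1, and satisfies $w\simeq ewe$. It therefore reduces to a word $ew_0e$ of bounded length, which also has value 1. These words $ew_0e$ form a tame set, so $X^*$ is bounded. Lemma 4 completes the proof. ■

**Proposition 15** *Under the assumptions of this subsection, every $\Sigma^*$ is bounded.*

*Proof.* If $r=0$, start with the tame set $\{\varepsilon\}$ and add the symbols one at a time by Lemma 12. This shows that $\Sigma$ is tame.

Let $r=p+1$, so that some $c_j\ge2$. We use induction on $k=|\Sigma|$. Every word is a product of words
$$a_1w_1a_2\cdots w_{k-1}a_k,\qquad \{a_1,\dots,a_k\}=\Sigma,\quad w_j\in\{a_1,\dots,a_j\}^*,$$
followed by a word that omits some symbol. By induction, this last word and the $w_j$ reduce to words of bounded length. It thus suffices to bound $U_0^*$, where $U_0$ is a finite set of words each containing all symbols.

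We claim that for every $t\in\Sigma^*$ there is an $N\ge1$ such that every product of $N$ words of $U_0$ reduces to a word with the segment $t$. This is clear for $t=\varepsilon$. Suppose that it holds for $t$. Choose one reduction for each product, and call the finite set of results $U_1$. Given $a\in\Sigma$, mark in each word of $U_0U_1$ a segment that begins with $a$ and ends with $t$. By Lemma 6 and (1), a long product of these words reduces to a word containing the square of a marked segment. This square contains $ta$, which proves the claim.

Apply the claim to $t=ee$, with $e$ as in Lemma 14. Every word of $U_0^*$ then reduces to a product of words $\lambda ee\rho$ from a finite set, followed by a suffix of bounded length. Apart from a prefix and a suffix of bounded length, this is a product of words $e\rho\lambda'e$ from a finite set. Lemma 14 applies. ■

### 4.2 The general case

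We return to the assumptions of Theorem 10.

**Lemma 16** *For all $\Sigma$ and $k$, every sufficiently long word over $\Sigma$ reduces to a word containing the $k$-th power of a nonempty word. If no symbol occurs more often in $W$ than in $Z_n$, this can be done without increasing the length.*

*Proof.* Choose the largest $i\le n$ such that $W=[f]_Q$, with $Q=Z_{i-1}$ and $f\in\{z_i,\dots,z_n\}^*$. The value $i=1$ always qualifies. Call $z_j$ *high* if $j>i$. By maximality and since $W\ne Z_n$, the word $f$ is not of the form $[f']_{z_i}$ with $f'$ a word of high symbols.

We first arrange that $W$ contains $Qz_iQz_iQ$. This already holds if $f$ contains $z_iz_i$. Otherwise $f$ is empty, or begins or ends with a high symbol, or has two adjacent high symbols. Let $\theta$ fix $z_j$ for $j<i$, and put
$$\theta(z_i)=z_{i+1},\qquad\theta(z_j)=z_iQz_{j+1}Qz_i\quad(j>i).$$
Induction on $n\ge i$ gives $Qz_i\,\theta(Z_n)\,z_iQ=Z_{n+1}$. In each of the listed cases, $Qz_i\,\theta(W)\,z_iQ$ contains $Qz_iQz_iQ$. We use this new inequality instead of $W\preceq Z_n$. Every reduction by it is a reduction by the original one.

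We now prove, for $k=1,2,4,\dots$, that all words of some length $N_k$ reduce to words with a segment $(sy)^ks$, where $s$ is an instance of $Q$ and $y\ne\varepsilon$. For $k=1$, such a segment is an instance of $Z_i$, so no reduction is needed.

Given $N_k$, choose such a reduction for each word of length $N_k$, and mark the segment. It is an instance of $Z_i$ in which $Q$ has value $s$ and $z_i$ has value $(ys)^{k-1}y$. Observe that $Z_n$ results from $Z_{n-i+1}$ by replacing $z_1$ with $Z_i$ and renumbering the other symbols. By Lemma 6, a long product of the chosen words therefore contains an instance of $Z_n$ that extends one of these instances of $Z_i$. The corresponding instance of $W$ contains $(sy)^{2k}s$.

Only reductions by $W\preceq Z_n$ were used, which gives the assertion about length. ■

*Proof of Theorem 10.* Suppose first that no symbol occurs more often in $W$ than in $Z_n$. By Lemma 16, every long word reduces, without growing, to a word containing an $m'$-th power. By (a), it then reduces to a shorter word. So $\Sigma^*$ is bounded.

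Otherwise, substituting suitable powers of $x$ in (b) gives $x^{j+d}\preceq x^j$ for some $j,d>0$. Let $p\ge\max(2,j,m)$ be a multiple of $d$ and of $m'-m$. Then $x^p\simeq x^{2p}$, so $tt\simeq t$ for every $p$-th power $t$.

Such powers can stand in for the empty word. For possibly empty words $u,v$, define
$$u\preceq'v\iff[u]_{y^p}\preceq[v]_{y^p},$$
where $y$ is a new symbol. The choice of $y$ is immaterial. The relation $\preceq'$ is a quasi-order with the following properties:

- It is compatible with concatenation, since $[uv]_{y^p}\simeq[u]_{y^p}[v]_{y^p}$.
- It is preserved by every morphism $\varphi$. Indeed, the substitution that fixes $y$ and maps each other symbol $a$ to $[\varphi(a)]_{y^p}$ sends $[u]_{y^p}$ to a word $\simeq[\varphi(u)]_{y^p}$.
- It contains $\preceq$, by the substitution $a\mapsto y^pay^p$.

Proposition 15 thus applies to $\preceq'$. Let $t$ be a nonempty $p$-th power, and let $U\subseteq t\Sigma^*t$ be finite. Take an alphabet with one symbol for each word of $U$. In the reductions given by Proposition 15, substitute these words for the symbols, and the $p$-th root of $t$ for $y$. This shows that *$U^*$ is bounded for $\preceq$*.

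By Lemma 16, all words of some length reduce to words $\lambda tt\rho$, with $t$ a nonempty $p$-th power. Fix one such reduction for each word. Form a finite graph whose vertices are the chosen powers $t$. For any two chosen words $\lambda tt\rho$ and $\lambda't't'\rho'$, possibly equal, draw an edge from $t$ to $t'$ labelled $t\rho\lambda't'$. Every word of $\Sigma^*$ reduces to the label of a path, with a prefix and a suffix of bounded length added.

Let $X$ be a bounded set of labels of closed paths at $t$. Each nonempty $w\in X$ satisfies $w\simeq twt$, so these words reduce into a finite subset of $t\Sigma^*t$. Hence $X^*$ is bounded, and Lemma 4 finishes the proof. ■

## 5 Characterization of the identifiable families

### 5.1 Silent rules

Zimin words use unboundedly many symbols. To obtain an obstruction to learning, we transfer silence to a fixed alphabet.

**Lemma 17** *Let the symbols of a nonempty word $v$ be the edges of a directed graph with vertices $0,\dots,s$, in which $v$ is a path. Let $K\subseteq\alpha(v)$, and suppose that every edge outside $K$ goes to a larger vertex. Let $\psi'$ be a substitution such that $\psi'(v_K)$ is a segment of $Z_N$. Then there is a substitution $\psi$ such that:*

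1. *$\psi(v)$ is a segment of $Z_{N+s}$;*
2. *if $\alpha(u)\subseteq\alpha(v)$ and $\psi(u)=\psi(v)$, then $u$ is a path with the same ends as $v$, and $\psi'(u_K)=\psi'(v_K)$.*

*Proof.* Put $D_i=z_iZ_{i-1}$, so that $Z_s=D_1\cdots D_s$. Let $H$ be the graph with an edge $D_i$ from $i-1$ to $i$ for $1\le i\le s$, and edges $z_{s+1},z_{s+2},\dots$ from $s$ to $0$. Call the latter *return edges*. The labels begin with distinct symbols, so every product of labels has a unique factorization into labels.

For a symbol $x$ of $v$, let $\psi(x)$ be the label of the following nonempty path of $H$ with the same ends as $x$. If $x\notin K$, the path has no return edge. If $x\in K$ and $\psi'(x)=z_{i_1}\cdots z_{i_k}$, its return edges are $z_{s+i_1},\dots,z_{s+i_k}$.

Then $\psi(v)$ labels a path of $H$. It is a segment of $[f]_{Z_s}$, where $f$ is $\psi'(v_K)$ with all indices raised by $s$. This gives 1. If $\psi(u)=\psi(v)$, both words factor into the same sequence of edges of $H$. So $u$ is a path with the same ends as $v$, and comparing return edges gives $\psi'(u_K)=\psi'(v_K)$. ■

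A suitable numbering of the vertices exists whenever the edges outside $K$ form no cycle. If, in that case, $v_K$ is embeddable, the lemma has the following consequence:

$(*)$ *The word $v$ is embeddable. If $(u,v)$ is silent, then $u$ is a path with the same ends as $v$, and $(u_K,v_K)$ is silent.*

Fix $n$, let $b=2n+2$, and let $B=\{1,\dots,b\}^2$. The second component of a symbol of $B$ is its *column*. Define the morphism
$$\gamma(i,j)=(i,1)(j,2)(i,3)(j,4)\cdots(i,b-1)(j,b),$$
and put $\Omega_m=\gamma^m((1,1))$. This word has length $b^m$.

**Lemma 18** *Let $v$ have at most $n$ distinct symbols, and let $\varphi$ be a substitution such that $\varphi(v)$ is a segment of $\Omega_m$. Then $v$ is embeddable. If $(u,v)$ is silent, then $\varphi(u)=\varphi(v)$.*

*Proof.* If $|v|\le1$, then $v$ is embeddable and silence implies $u=v$. This covers $m=0$. We proceed by induction on $m$.

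Since $b-1>2n$, there is a $j<b$ such that no $\varphi(x)$, with $x\in\alpha(v)$, ends in column $j$ or begins in column $j+1$. Call two consecutive symbols in columns $j,j+1$ a *key*. Every key that meets $\varphi(v)$ lies inside the image of one symbol. A key determines the symbol of $B$ whose $\gamma$-image contains it.

Let $K$ consist of the symbols of $v$ whose images contain a key. For $x\in K$, let $\varphi'(x)$ list the symbols determined by these keys. Then $\varphi'(v_K)$ is a segment of $\Omega_{m-1}$, so $v_K$ is embeddable.

Regard each $x\in\alpha(v)$ as an edge from $c-1$ to $c'$ modulo $b$, where $c,c'$ are the first and last columns of $\varphi(x)$. In this *column graph*, $v$ is a path. The edges outside $K$ form no cycle, because their images avoid column $j$. By $(*)$, $v$ is embeddable.

Now let $(u,v)$ be silent. By $(*)$, $u$ is a path of the column graph with the same ends as $v$, and $(u_K,v_K)$ is silent. By induction,
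$$\varphi'(u_K)=\varphi'(v_K).\tag{4}$$

Let $F$ be the graph made of $b$ cycles that share only one common vertex, where the $i$-th cycle starts there and has the edges $(i,1),(i,3),\dots,(i,b-1)$. The symbols of $\Omega_m$ in odd columns form a path of $F$. Let $c$ be the odd member of $\{j,j+1\}$. Without the edges of column $c$, the graph $F$ has no cycle and has at most one path between any two vertices.

Let $K_1\supseteq K$ consist of the symbols of $v$ whose images meet an odd column. Regard each $x\in K_1$ as an edge joining the ends of the path that $\varphi(x)$ traces in $F$. Then $v_{K_1}$ is a path, and the edges outside $K$ form no cycle. By $(*)$, $v_{K_1}$ is embeddable. Applying $(*)$ to the column graph and $K_1$ shows that $(u_{K_1},v_{K_1})$ is silent. So either both words are empty or, by $(*)$ once more, they are paths with the same ends.

Thus the symbols of $\varphi(u)$ and of $\varphi(v)$ in odd columns form paths of $F$ with the same ends. By (4), these paths use the same sequence of edges of column $c$, so they are equal. The same argument applies to the even columns. Finally, both words run cyclically through the columns from the same starting column. Hence $\varphi(u)=\varphi(v)$. ■

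**Lemma 19** *If $(u,v)$ is not silent and $v$ has $n$ distinct symbols, then $(u,v)$ has a witness in $Z_{n+1}$. In particular, silence is decidable.*

*Proof.* If $\alpha(u)\not\subseteq\alpha(v)$, take an instance of $v$ in $Z_n$ and give an extra symbol of $u$ a long image. Otherwise let $\psi$ be a witness in $Z_N$. We use induction on $N$, the case $N\le n+1$ being trivial.

Regard $z_1$ as an edge from 0 to 1, and every other $z_i$ as an edge from 1 to 0. Zimin words are paths in this graph. Give each $x\in\alpha(v)$ the ends of the path $\psi(x)$, and let $K=\{x\in\alpha(v):\psi(x)\ne z_1\}$. Erasing $z_1$ and lowering the other indices turns $\psi$ into a substitution $\psi'$ on $K$, with $\psi'(v_K)$ a segment of $Z_{N-1}$.

If $u$ is not a path with the same ends as $v$, apply Lemma 17, with $s=1$, to an instance of $v_K$ in $Z_n$. This gives a witness in $Z_{n+1}$.

Otherwise $\psi(u)$ and $\psi(v)$ are different paths with the same ends, so $\psi'(u_K)\ne\psi'(v_K)$. By induction, $(u_K,v_K)$ has a witness in $Z_{|K|+1}$. If $|K|=n$, we are done. If $|K|<n$, Lemma 17 turns it into a witness for $(u,v)$ in $Z_{|K|+2}$, and hence in $Z_{n+1}$. ■

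### 5.2 The characterization

**Theorem 20** *Let $R$ be a finite set of rules. Then $\mathrm{Reg}(R)$ is identifiable from positive data over every alphabet if and only if:*

*(P) $|v|_x>|u|_x$ for some rule $u\to v$ of $R$ and some symbol $x$;*

*(Z) some rule of $R$ is not silent;*

*(G) every finitely generated group that satisfies the law $u=v$ whenever $u\preceq_Rv$ is finite.*

*In that case $R$-CI identifies it.*

*Proof.* Assume the three conditions. In the rule given by (P), substitute a high power of $x$ for $x$, and $x$ for every other symbol. This gives condition (a) of Theorem 10 for $\preceq_R$. By (Z), some rule $u\to v$ has a witness $\psi$, with $Z_N=\lambda\psi(v)\rho$. The word $W=\lambda\psi(u)\rho$ gives (b). Condition (G) is (c). Theorems 10 and 8 show that $R$-CI identifies the family.

If (P) fails, no rule lengthens a word. For every $N$, the set of nonempty words of length at most $N$ then obeys $R$. So no $\Sigma^+$ has a tell-tale.

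If (Z) fails, let $n$ bound the number of distinct symbols in a rule. By Lemma 18, no rule produces $\Omega_m$ from a different word. Thus $B^+\setminus\{\Omega_m\}$ obeys $R$ for every $m$, and $B^+$ has no tell-tale.

If (G) fails, map some $\Sigma^+$ onto an infinite group that satisfies the laws. Reductions preserve the value in this group, so $\Sigma^*$ is not bounded. By Theorem 8, the family is not identifiable over every alphabet. ■

Let $\exp(R)$ be the greatest common divisor of the numbers $|v|_x-|u|_x$, taken over all rules $u\to v$ of $R$ and all symbols $x$.

**Corollary 21** *Let $R$ be finite, with at most $n$ distinct symbols in each rule. Suppose that $\exp(R)\in\{1,2,3,4,6\}$, which holds in particular if all languages of $\mathrm{Reg}(R)$ are star-free. Then the following are equivalent and decidable from $R$:*

1. *$\mathrm{Reg}(R)$ is identifiable over every alphabet.*
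2. *$\mathrm{Reg}(R)$ is identifiable over an alphabet of $(2n+2)^2$ symbols.*
3. *(P) and (Z) hold.*

*Proof.* If $\exp(R)\ne1$, some prime $d$ divides it. Then $(a^d)^+$ obeys $R$ and is not star-free. So star-free families have $\exp(R)=1$.

A group that satisfies the rules as laws satisfies $x^{\exp(R)}=1$, as one sees by setting all variables but one equal to 1. Finitely generated groups of exponent 2, 3, 4 or 6 are finite, by the theorems of Burnside, Sanov and Hall [12, Ch. 18]. So (G) holds. The equivalences follow from Theorem 20 and its proof, and decidability follows from Lemma 19. ■

### 5.3 Examples

#### 5.3.1 The $k$-testable and $k$-piecewise testable languages

Let
$$R_k=\{\,x^k\to x^{k+1},\ \ Z_{2k}z_{k+1}Z_k\to Z_{2k}\,\}.$$
This set satisfies (P) and (Z), and $\exp(R_k)=1$. So $\mathrm{Reg}(R_k)$ is identifiable.

In every instance of either rule, the two sides are words $w$ and $wy$, where $w=w_1\cdots w_k$ and $\alpha(w_1)\supseteq\dots\supseteq\alpha(w_k)\supseteq\alpha(y)$. By Simon's criterion [19], appending $y$ then creates no new scattered subword of length at most $k$. It also creates no new segment of length $k$, and it preserves the suffix of length $k-1$. Thus $\mathrm{Reg}(R_k)$ contains the $k$-testable and the $k$-piecewise testable languages, together with their Right versions of [7].

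#### 5.3.2 The direction of the rules

All the following sets have $\exp(R)=1$. Zimin words are square-free, so a rule whose right side contains a square is silent.

| $R$ | (P) | (Z) | Identifiable over every alphabet |
|---|---|---|---|
| $xx\to x$ | no | yes | no |
| $x\to xx$ | yes | no | no |
| $xx\to x,\ \ xx\to xxx$ | yes | yes | yes |
| $xxy\to xyx,\ \ xx\to xxx$ | yes | yes | yes |
| $xyx\to xxy,\ \ xx\to xxx$ | yes | no | no |

Both identifiable families contain every finite set of square-free words. Over three symbols there are infinitely many such words [15]. These families therefore have infinite ascending chains, and hence infinite elasticity. The square-free words also form an infinite antichain for $\preceq_R$. So identifiability does not require a well quasi-order.

#### 5.3.3 A particular case: the Burnside problem

**Proposition 22** *Let $p\ge2$ and $R=\{x^{p+1}\to x,\ x^p\to x^{2p}\}$. Then $\mathrm{Reg}(R)$ is identifiable over every alphabet if and only if every finitely generated group satisfying $x^p=1$ is finite.*

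*Proof.* Conditions (P) and (Z) hold. If all such groups are finite, (G) holds too.

Conversely, let $\Sigma^*$ map onto an infinite group that satisfies $x^p=1$. Let $F_N$ be the finite set of values of the words of length at most $N$. Let $L_N$ consist of the nonempty words all of whose prefixes have values in $F_N$. This language is regular.

Every $p$-th power labels a closed path in the Cayley graph. Deleting such a path, or traversing it a second time, visits no new vertex. So $L_N$ obeys $R$. It contains all nonempty words of length at most $N$, and it differs from $\Sigma^+$. Hence $\Sigma^+$ has no tell-tale. ■

This family is therefore identifiable for $p=2,3,4,6$. It is not identifiable for odd $p\ge665$, where the free Burnside groups on two generators are infinite [1].

By contrast, the rules $x\to x^{p+1}$ and $x^{p+1}\to x$ together define a finite family over each alphabet, for every $p$. This follows from Sapir's solution of the restricted Burnside problem for semigroups [18], which rests on Zelmanov's theorem. It explains why (G) must refer to all the rules that the family obeys, and not only to those listed in $R$.

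## 6 Conclusions

For families of regular languages defined by finitely many closure rules, there are exactly three obstructions to identification from positive data over all alphabets. No rule may lengthen a word, all rules may be silent, or the rules obeyed by the family may hold in an infinite finitely generated group. For star-free families only the first two occur, and both can be tested. When none occurs, one algorithm identifies the family, and the cascade construction carries the result from symbols to segments.

We make no claim of efficiency: $R$-CI searches by enumeration, and the samples obtained from the proofs can be very large. It remains open which sets of rules admit samples of polynomial size. We have also not characterized identifiability over a prescribed small alphabet, or treated rules with several premises, such as those that define the reversible languages.
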